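# An elementary proof of the exact SDP reformulation for a class of robust linear programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust optimization protects a decision against all data in a prescribed uncertainty set. Nishimura studied linear programs whose objective and constraint functions are inner products of two uncertain factors, and proposed a semidefinite program (SDP) for their robust counterpart. His main theorem states that the two problems are equivalent when the uncertainty sets are spherical and each uncertain weight vector has at least two perturbation parameters. Its proof depends on the duality theorem of Beck and Eldar for nonconvex quadratic programs.

We prove this theorem, under the same assumptions, without any strong duality theorem. The multipliers are read off from a worst-case scenario, and their feasibility follows from squaring one norm inequality. We also reprove Nishimura's result for ellipsoidal uncertainty under his local kernel condition.

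## 1 Introduction

The data of an optimization model are often known only up to measurement or estimation errors. Robust optimization responds by requiring feasibility for all data in a given set and minimizing the worst value of the objective. The resulting *robust counterpart* (RC) usually has infinitely many constraints, so one looks for an equivalent finite convex program. Ben-Tal and Nemirovski [4] and El Ghaoui and Lebret [7] found such programs for several classes of problems with ellipsoidal uncertainty.

Nishimura [13], and later Nishimura, Hayashi and Fukushima [14], considered functions $\hat\gamma^\top(\hat Ax+\hat b)$ in which both $\hat\gamma$ and $(\hat A,\hat b)$ are uncertain. Finding the worst case then means maximizing a bilinear function with linear terms over two balls. Replacing this nonconvex problem by its Lagrangian dual gives an SDP. The main theorem of [13], Theorem 3.4 there, says that this SDP is equivalent to the RC under a spherical uncertainty assumption (Assumption 3 below).

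The proof in [13] computes a characteristic polynomial in order to apply a theorem of Beck and Eldar [2]. That theorem rests on strong duality over the complex numbers and on a comparison of the real and complex images of a quadratic map. Other general results on problems with two quadratic constraints are available. Ai and Zhang [1] characterized the duality gap for the Celis–Dennis–Tapia subproblem. Yuan [16] and Peng and Yuan [15] gave conditions under which the Hessian of the Lagrangian at a global minimizer has at most one negative eigenvalue. Hildebrand's description of Lorentz-positive maps [10] gives an exact SDP for arbitrary ellipsoids [3, 5], but that SDP is a different and much larger one.

In this paper, we prove the main theorem of [13] without any of these results. The proof consists of Lemma 2.1, Proposition 2.2 and one matrix product in Theorem 3.3. It uses no S-lemma, separation theorem, rank reduction or second-order optimality condition, and it has no case distinction for degenerate data. For completeness, we also prove the companion result for ellipsoids [13, Theorem 3.2], which the main proof does not need.

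Two devices in Lemma 2.1 are known. The first is to eliminate one ball and square the resulting norm inequality. It appears in work on Lorentz-positive maps by Loewy and Schneider [11], Hildebrand [9, Lemma 1], and Burer and Anstreicher [5, Section 2.1]. The second is to test global optimality along chords of a sphere, as in the trust-region theory of Gay [8] and Moré and Sorensen [12]. Hildebrand's lemma, proved by the S-lemma, contains an inequality of the form (2.4) below with an unspecified multiplier. Our observation is that this multiplier can be taken to be four times the product of the two Lagrange multipliers of the bilinear problem. This gives an explicit bilinear version of Yuan's eigenvalue result, and exactness follows at once.

Section 2 treats the bilinear problem. Section 3 proves the two theorems on robust linear programs. Section 4 records the consequences for second-order cone constraints and games.

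We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. The relations $M\succeq0$ and $M\succ0$ mean that $M$ is positive semidefinite and positive definite, respectively. The optimal value of a problem (P) is $\operatorname{val}(\mathrm P)$.

## 2 Strong duality in bilinear optimization with two ball constraints

Let $s,t\ge1$, $C\in\mathbb R^{t\times s}$, $p\in\mathbb R^s$, $q\in\mathbb R^t$ and $r\in\mathbb R$. The subject of this section is the problem

$$
\text{(BP)}\qquad
\begin{array}{ll}
\text{maximize} & h(u,v):=v^\top Cu+p^\top u+q^\top v+r\\
\text{subject to} & \|u\|\le1,\quad \|v\|\le1 .
\end{array}
$$

Its Lagrangian is

$$
L(u,v;\alpha,\beta):=h(u,v)+\alpha(1-\|u\|^2)+\beta(1-\|v\|^2).
$$

Define

$$
Q(\alpha,\beta):=\begin{bmatrix}\alpha I_s&-\frac12C^\top\\-\frac12C&\beta I_t\end{bmatrix},\qquad
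M(\alpha,\beta,\tau):=\begin{bmatrix}\alpha I_s&-\frac12C^\top&-\frac12p\\-\frac12C&\beta I_t&-\frac12q\\-\frac12p^\top&-\frac12q^\top&\tau-r-\alpha-\beta\end{bmatrix}.
$$

The Hessian of $L$ in $(u,v)$ is $-2Q$, and $\tau-L$ is the quadratic form of $M$ evaluated at $(u,v,1)$. Hence $M\succeq0$ if and only if $L\le\tau$ for all $(u,v)$, and the Lagrangian dual is

$$
\text{(D)}\qquad
\begin{array}{ll}
\text{minimize} & \tau\\
\text{subject to} & M(\alpha,\beta,\tau)\succeq0,\quad\alpha,\beta\ge0 .
\end{array}
$$

For $\alpha,\beta\ge0$ we have $h\le L$ on the two balls, so $\operatorname{val}(\mathrm{BP})\le\operatorname{val}(\mathrm D)$. Problem (D) is feasible: take $\alpha,\beta$ large and then $\tau$ large. Its minimum is attained, because the last diagonal entry of $M$ gives $0\le\alpha+\beta\le\tau-r$, which makes the sublevel sets compact.

We now choose the multipliers. Since $h$ is affine in each of $u$ and $v$, (BP) has an optimal solution $(\bar u,\bar v)$ with $\|\bar u\|=\|\bar v\|=1$. Put

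$$
\bar\alpha:=\tfrac12\|p+C^\top\bar v\|,\qquad \bar\beta:=\tfrac12\|q+C\bar u\|. \tag{2.1}
$$

Each of $\bar u$ and $\bar v$ maximizes an affine function over a unit ball when the other is fixed. Therefore

$$
p+C^\top\bar v=2\bar\alpha\bar u,\qquad q+C\bar u=2\bar\beta\bar v. \tag{2.2}
$$

Thus $(\bar u,\bar v)$ is a stationary point of $L(\cdot,\cdot\,;\bar\alpha,\bar\beta)$, with value $\operatorname{val}(\mathrm{BP})$. If this function is concave, the stationary point is a global maximizer, and $(\bar\alpha,\bar\beta,\operatorname{val}(\mathrm{BP}))$ is feasible in (D). That is,

$$
Q(\bar\alpha,\bar\beta)\succeq0\quad\Longrightarrow\quad\operatorname{val}(\mathrm{BP})=\operatorname{val}(\mathrm D). \tag{2.3}
$$

The next lemma is the key to verifying the premise of (2.3).

**Lemma 2.1.** *For every $d\in\mathbb R^t$,*

$$
\|C^\top d\|^2\le4\bar\alpha\bar\beta\,\|d\|^2+(q^\top d)^2. \tag{2.4}
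$$

*Proof.* Suppose first that $\|\bar v+d\|=1$, that is, $\|d\|^2=-2\bar v^\top d$. The function

$$
v\mapsto\max_{\|u\|\le1}h(u,v)=\|p+C^\top v\|+q^\top v+r
$$

is no larger at $\bar v+d$ than at $\bar v$. By (2.2), this says

$$
\|2\bar\alpha\bar u+C^\top d\|\le2\bar\alpha-q^\top d .
$$

Squaring and using (2.2) again, we obtain

$$
\|C^\top d\|^2-(q^\top d)^2\le-4\bar\alpha\,(q+C\bar u)^\top d=-8\bar\alpha\bar\beta\,\bar v^\top d=4\bar\alpha\bar\beta\,\|d\|^2 .
$$

Every $d$ with $\bar v^\top d\ne0$ has a nonzero multiple of the kind just treated, namely $-2(\bar v^\top d)\,d/\|d\|^2$. So (2.4) holds for all such $d$ by homogeneity, and for all $d$ by continuity. $\square$

**Proposition 2.2.** *If the largest eigenvalue of $CC^\top$ has multiplicity at least two, then $\operatorname{val}(\mathrm{BP})=\operatorname{val}(\mathrm D)$.*

*Proof.* The corresponding eigenspace contains a unit vector $d$ orthogonal to $q$. For this $d$, (2.4) reads $\|C\|_2^2\le4\bar\alpha\bar\beta$. Hence, for all $u$ and $v$,

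$$
v^\top Cu\le2\sqrt{\bar\alpha\bar\beta}\,\|u\|\,\|v\|\le\bar\alpha\|u\|^2+\bar\beta\|v\|^2 .
$$

Thus $Q(\bar\alpha,\bar\beta)\succeq0$, and (2.3) applies. $\square$

The hypothesis cannot simply be removed. For $s=t=1$ and $h(u,v)=(1+v)(u-2)$, we have $\operatorname{val}(\mathrm{BP})=0$. A feasible point of (D) with $\tau=0$ would satisfy $\alpha=L(0,-1;\alpha,\beta)\le0$, which is incompatible with $Q\succeq0$ and $C\ne0$.

## 3 Exactness of the SDP reformulation for robust linear programming problems

Let $\Omega\subseteq\mathbb R^n$ be closed and convex. The robust counterpart studied in [13] is

$$
\begin{array}{ll}
\underset{x\in\Omega}{\text{minimize}} & \displaystyle\sup_{(\hat A^0,\hat b^0)\in\mathcal U_0,\ \hat\gamma^0\in\mathcal V_0}(\hat\gamma^0)^\top(\hat A^0x+\hat b^0)\\[2ex]
\text{subject to} & (\hat\gamma^i)^\top(\hat A^ix+\hat b^i)\le0\quad\forall(\hat A^i,\hat b^i)\in\mathcal U_i,\ \forall\hat\gamma^i\in\mathcal V_i\quad(i=1,\dots,K).
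\end{array}\tag{3.1}
$$

The three assumptions in this section are those of [13], with the same numbers.

**Assumption 1.** *For $i=0,\dots,K$, there are matrices $(A^{ij},b^{ij})\in\mathbb R^{m_i\times(n+1)}$ $(j=0,\dots,s_i)$, a vector $\gamma^{i0}\in\mathbb R^{m_i}$ and a matrix $\Gamma_i\in\mathbb R^{m_i\times t_i}$ such that*

$$
\mathcal U_i=\Big\{(A^{i0},b^{i0})+\sum_{j=1}^{s_i}u_j(A^{ij},b^{ij})\ \Big|\ \|u\|\le1\Big\},\qquad
\mathcal V_i=\{\gamma^{i0}+\Gamma_iv\mid\|v\|\le1\}.
$$

Let $\Phi_i(x)$ be the matrix with columns $A^{ij}x+b^{ij}$ $(j=1,\dots,s_i)$. The worst value of the $i$-th function in (3.1) is

$$
f_i(x):=\max_{\|u\|\le1,\ \|v\|\le1}(\gamma^{i0}+\Gamma_iv)^\top\big(A^{i0}x+b^{i0}+\Phi_i(x)u\big).
$$

So RC (3.1) minimizes $f_0$ over those $x\in\Omega$ with $f_i(x)\le0$ for $i=1,\dots,K$. Moreover, $f_i(x)$ is the value of (BP) with the data

$$
C=C_i(x):=\Gamma_i^\top\Phi_i(x),\quad p=\Phi_i(x)^\top\gamma^{i0},\quad q=\Gamma_i^\top(A^{i0}x+b^{i0}),\quad r=(\gamma^{i0})^\top(A^{i0}x+b^{i0}).
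$$

For these data, write $Q_i(x,\alpha_i,\beta_i)$ and $M_i(x,\alpha_i,\beta_i,\tau)$ for the matrices of Section 2, and $g_i(x)$ for the value of (D). Both matrices are affine in their arguments, and $f_i\le g_i$. The SDP reformulation is

$$
\begin{array}{ll}
\underset{x,\alpha,\beta,\tau}{\text{minimize}} & \tau\\
\text{subject to} & M_0(x,\alpha_0,\beta_0,\tau)\succeq0,\\
& M_i(x,\alpha_i,\beta_i,0)\succeq0\quad(i=1,\dots,K),\\
& \alpha,\beta\in\mathbb R^{K+1}_+,\quad x\in\Omega .
\end{array}\tag{3.2}
$$

This is SDP (3.14) of [13] with $\tau=-\lambda_0$, and $Q_i$ is the matrix written there as $P_0^i(x)-\alpha_iP_1^i-\beta_iP_2^i$. The minimum in (D) is attained, and increasing $\tau$ preserves $M\succeq0$. Hence a pair $(x,\tau)$ extends to a feasible point of (3.2) if and only if

$$
x\in\Omega,\qquad g_0(x)\le\tau,\qquad g_i(x)\le0\quad(i=1,\dots,K). \tag{3.3}
$$

We begin with general ellipsoids. A reader interested only in the main theorem may go directly to Assumption 3.

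**Assumption 2.** *For the optimal solution $(x^*,\alpha^*,\beta^*,\tau^*)$ of SDP (3.2) under consideration, we have $\dim\ker Q_i(x,\alpha_i,\beta_i)\ne1$ for $i=0,\dots,K$ and all $(x,\alpha,\beta)$ in a neighborhood of $(x^*,\alpha^*,\beta^*)$.*

**Lemma 3.1.** *Let Assumptions 1 and 2 hold. If $i=0$, or if $i\ge1$ and $g_i(x^*)=0$, then $f_i=g_i$ in a neighborhood of $x^*$.*

*Proof.* By (3.3) and optimality, $g_0(x^*)=\tau^*$. So for each index $i$ in the statement, $\alpha_i^*,\beta_i^*$ are optimal multipliers of (D) at $x^*$. Fix such an $i$ and omit it from the notation. The matrix $Q^*:=Q(x^*,\alpha^*,\beta^*)$ is positive semidefinite, since it is a principal block of $M$.

Suppose that $Q^*$ is singular. The least eigenvalue $\mu(x)$ of $Q(x,\alpha^*,\beta^*)$ then tends to zero as $x\to x^*$. Put $\alpha=\alpha^*-\mu(x)$ and $\beta=\beta^*-\mu(x)$. The matrix

$$
Q(x,\alpha,\beta)=Q(x,\alpha^*,\beta^*)-\mu(x)I
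$$

is positive semidefinite and singular. For $x$ near $x^*$, its kernel has dimension at least two by Assumption 2. If $C(x)=0$, then (2.3) gives $f(x)=g(x)$. Otherwise $\alpha>0$, and the Schur complement $\beta I-C(x)C(x)^\top/(4\alpha)$ is positive semidefinite with a kernel of dimension at least two. The largest eigenvalue of $C(x)C(x)^\top$ is therefore multiple, and Proposition 2.2 gives $f(x)=g(x)$.

Suppose instead that $Q^*\succ0$, so that $\alpha^*,\beta^*>0$. At $x=x^*$ and for $(\alpha,\beta)$ near $(\alpha^*,\beta^*)$, the Lagrangian has the unique maximizer

$$
\begin{bmatrix}u\\v\end{bmatrix}=\tfrac12\,Q(x^*,\alpha,\beta)^{-1}\begin{bmatrix}p\\q\end{bmatrix}.
$$

By the chain rule, the maximum value has gradient $(1-\|u\|^2,\,1-\|v\|^2)$ with respect to $(\alpha,\beta)$. This value is minimized at $(\alpha^*,\beta^*)$, so the corresponding maximizer $(u^*,v^*)$ consists of unit vectors. Since $h\le L(\cdot,\cdot\,;\alpha^*,\beta^*)$ on the two balls, with equality at $(u^*,v^*)$, this point is the unique solution of (BP) at $x^*$. Stationarity of $L$ shows that its multipliers (2.1) are $\alpha^*$ and $\beta^*$.

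By uniqueness and compactness, solutions of (BP) at $x$ converge to $(u^*,v^*)$ as $x\to x^*$. Their multipliers (2.1) therefore converge to $(\alpha^*,\beta^*)$. Hence $Q(x,\bar\alpha,\bar\beta)\succ0$ for $x$ near $x^*$, and (2.3) gives $f(x)=g(x)$. $\square$

The positive definite case is an instance of the local stability of exact relaxations, studied in general in [6]. The passage from local to global optimality below follows [13].

**Theorem 3.2** ([13, Theorem 3.2])**.** *Let Assumption 1 hold, and let $(x^*,\alpha^*,\beta^*,\tau^*)$ solve SDP (3.2). Then $x^*$ is feasible in RC (3.1), and $\operatorname{val}(3.1)\le\operatorname{val}(3.2)$. If Assumption 2 also holds, then $x^*$ solves RC (3.1).*

*Proof.* The first assertion follows from $f_i\le g_i$ and (3.3).

Each $f_i$ is convex, being a maximum of affine functions of $x$. Each $g_i$ is finite and its epigraph is a projection of a convex set, so it is convex and continuous. Let $x$ be feasible in (3.1), and put $x_\theta=(1-\theta)x^*+\theta x$ with $\theta>0$ small. For $i\ge1$, if $g_i(x^*)<0$ then $g_i(x_\theta)<0$ by continuity. If $g_i(x^*)=0$, then $g_i(x_\theta)=f_i(x_\theta)\le0$ by Lemma 3.1. So $(x_\theta,g_0(x_\theta))$ satisfies (3.3), and Lemma 3.1 with $i=0$ yields

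$$
f_0(x^*)=g_0(x^*)\le g_0(x_\theta)=f_0(x_\theta)\le(1-\theta)f_0(x^*)+\theta f_0(x).
$$

Thus $f_0(x^*)\le f_0(x)$. $\square$

We now turn to spherical uncertainty and the main theorem.

**Assumption 3.** *Assumption 1 holds, and for each $i=0,\dots,K$ there are $\rho_i,\sigma_i\ge0$ with the following properties.*

- *$s_i=m_i(n+1)$, and the matrices $(A^{ij},b^{ij})$ $(j=1,\dots,s_i)$ are $\rho_i$ times the standard basis matrices of $\mathbb R^{m_i\times(n+1)}$.*
- *$t_i\ge2$ and $\Gamma_i^\top\Gamma_i=\sigma_i^2I_{t_i}$.*

In other words, $\mathcal U_i$ is a Frobenius ball of radius $\rho_i$, and $\mathcal V_i$ is a Euclidean ball of radius $\sigma_i$ in an affine subspace.

**Theorem 3.3** ([13, Theorem 3.4])**.** *Under Assumption 3, RC (3.1) and SDP (3.2) have the same optimal value. A point $x^*$ solves RC (3.1) if and only if $(x^*,\alpha^*,\beta^*,\tau^*)$ solves SDP (3.2) for some $(\alpha^*,\beta^*,\tau^*)$.*

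*Proof.* Up to the order of its columns, $\Phi_i(x)=\rho_i\,[\,x_1I_{m_i}\ \cdots\ x_nI_{m_i}\ \ I_{m_i}\,]$. Hence

$$
C_i(x)C_i(x)^\top=\Gamma_i^\top\Phi_i(x)\Phi_i(x)^\top\Gamma_i=\rho_i^2\sigma_i^2(1+\|x\|^2)\,I_{t_i}.
$$

Since $t_i\ge2$, Proposition 2.2 gives $f_i(x)=g_i(x)$ for every $i$ and every $x$. Condition (3.3) therefore says exactly that $x$ is feasible in (3.1) and $f_0(x)\le\tau$. Minimizing $\tau$ gives both assertions. $\square$

## 4 Robust second-order cone constraints and robust Nash equilibrium problems

The spherical case is applied twice in [13]. We recall the two reductions made there and check that the proof above covers them.

First, let $\hat A\in\mathbb R^{m\times n}$ with $m\ge2$. The constraint $\|\hat Ax+\hat b\|\le\hat c^\top x+\hat d$ holds if and only if

$$
\begin{bmatrix}v\\1\end{bmatrix}^\top\begin{bmatrix}\hat A&\hat b\\-\hat c^\top&-\hat d\end{bmatrix}\begin{bmatrix}x\\1\end{bmatrix}\le0\qquad\text{whenever }\|v\|\le1 .
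$$

If the data range over a Frobenius ball, Assumption 3 holds for this constraint with $t=m$ and $\sigma=1$. The robust constraint is thus equivalent to one matrix inequality $M(x,\alpha,\beta,0)\succeq0$ with two additional variables $\alpha,\beta\ge0$. This gives [13, Theorem 4.3].

Second, consider a player with strategy $x$ who faces an opponent with strategy $y\in\mathbb R^m$, where $m\ge3$. The corresponding term in the player's worst cost is

$$
\max\big\{(y+\delta y)^\top(A+\delta A)^\top x\ \big|\ \|\delta A\|_F\le\rho,\ \|\delta y\|\le\sigma,\ \mathbf 1^\top\delta y=0\big\},
$$

where $\mathbf 1$ is the all-ones vector. Parametrize the two sets by unit balls, so that $\delta y=\Gamma v$ and $(\delta A)^\top x=\Phi u$ with $\Gamma^\top\Gamma=\sigma^2I_{m-1}$ and $\Phi\Phi^\top=\rho^2\|x\|^2I_m$. This is (BP) with $CC^\top=\rho^2\sigma^2\|x\|^2I_{m-1}$, so by Proposition 2.2 the term equals the value of (D). This is the semidefinite representation from which the complementarity formulation in [13, Section 5] starts.

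## 5 Concluding remarks

Under Assumption 3, the equivalence of the robust counterpart and its SDP reformulation follows from the single inequality $CC^\top\preceq4\bar\alpha\bar\beta I+qq^\top$. Spherical uncertainty makes the largest eigenvalue of $CC^\top$ multiple, so the rank-one term vanishes on one of its eigenvectors. The proof also gives optimal dual multipliers explicitly, by (2.1), in terms of a worst-case pair of unit vectors. For general ellipsoids a duality gap can occur, and Theorem 3.2 retains the kernel condition of [13].
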